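\documentclass[11pt]{article}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,enumitem,hyperref}
\newcommand{\Sieve}{\textsc{GumbelSieve}}
\newcommand{\ReadKV}{\textsc{ReadKV}}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B_2^d}
\newcommand{\eps}{\varepsilon}
\newcommand{\staged}{\mathsf{staged}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\title{How Many Times to Look: The Access Hierarchy of Attention over KV Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A KV-cache reader can choose its addresses from the query and, over several
batches, from the bits it has already fetched. Bhandari et al.\ organized these
options into a hierarchy of reader classes. We determine what each level is
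worth for softmax attention. Each of $T$ tokens is stored in its own record by
an arbitrary encoder. Keys, values, and queries range over full Euclidean balls,
and the loss is the mean-squared error $\eps$ of the attention output. Over a
wide parameter range, the optimal number of bits read per token and dimension
with $J\ge2$ batches is
\[
 \Theta\!\left(\frac{\log(1/\eps)+\log^{(J-1)}M}{M}\right),
\]
where $M$ is an explicit function of the context length, dimension, logit scale,
and storage rate. The constants are absolute, and in particular do not depend on
$J$.

At the standard logit scale, with fixed storage rate and error, one batch needs
rate $\Theta(1)$, two batches need $\Theta(1/\log^2T)$, and unlimited branching
needs $\Theta(1/(\log^2T\log\log T))$. Every fixed number of batches is beaten by
the next by an unbounded factor, and the hierarchy collapses after about
$\log^*T$ batches. A reader that fetches keys once and then only values cannot
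reach a vanishing rate, whatever code it uses.
\end{abstract}

\section{Introduction}
Each decoding step of a transformer computes a softmax-weighted average over its
key--value (KV) cache. When the context is long, fetching the cache can dominate
the cost of the step. Bhandari, Gretta, Balasubramanian, and Kasiviswanathan
\cite{readkv} proposed to budget stored bits and fetched bits separately. They
classified readers by the information used to choose addresses, from fixed
patterns through $J$ adaptive batches to full branching. Their method, \ReadKV{},
uses one batch for keys and a second for values.

Their analysis proves that the classes are nested, and it separates \ReadKV{}
from query-independent reading on a two-token family. Its allocation rule is
optimal for a surrogate of the attention error. A companion paper \cite{minimax}
treats a single query--key score on the full unit ball. These results leave open
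the design questions that motivate the hierarchy. How many bits must be read to
obtain the attention output itself? Is a second batch necessary? Are two enough,
and what should the second one fetch?

We answer these questions, up to absolute constants, for caches that encode each
token separately. Our contributions are the following.
\begin{itemize}[leftmargin=0.2in,itemsep=2pt]
\item We determine the minimax read rate for every number $J\ge2$ of batches and
for fully branching readers (Theorem~\ref{thm:main}). At the standard logit
scale, the theorem also determines the rates of the three remaining classes.
Table~\ref{tab:rates} lists the results.

\item We give an explicit protocol, \Sieve{} (Algorithm~\ref{alg:sieve}), that
attains the multi-batch rates. It needs no calibration and no assumption that
attention is sparse. At fixed storage rate, its worst-case read rate tends to
zero as the context grows.

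\item We prove matching converses against arbitrary token encoders and decoders.
The hierarchy is therefore strict at every fixed number of batches. The converses
also identify the accuracy at which two batches become optimal.

\item We show that keys must be revisited. If all key bits are fetched in the
first batch, the read rate at the standard scale is $\Omega(1/\log W)$, where $W$
is the storage rate (Theorem~\ref{thm:keyvalue}). At fixed $W$ and error, this is
a factor of order $\log^2T$ above the best two-batch rate.
\end{itemize}

\begin{table}[!ht]
\centering\small
\caption{Minimax read rates at the standard logit scale, for fixed error and
storage rate (Corollary~\ref{cor:standard}).}
\label{tab:rates}
\begin{tabular}{@{}ll@{}}
\toprule
Reader Class & Bits Read per Token and Dimension\\
\midrule
Query-oblivious fixed pattern & $\Theta(1)$\\
Query-independent branching & $\Theta(1)$\\
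$\staged(1)$ & $\Theta(1)$\\
$\staged(2)$, keys and then only values & $\Theta(1)$\\
$\staged(2)$ & $\Theta(1/\log^2T)$\\
$\staged(J)$, $J\ge2$ & $\Theta\bigl(\log^{(J)}T/(\log^2T\,\log\log T)\bigr)$\\
Fully branching & $\Theta\bigl(1/(\log^2T\,\log\log T)\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Partial-Read Attention Model}
\label{sec:model}
Let $\B$ be the Euclidean unit ball. The cache consists of pairs
$(k_j,v_j)\in\B\times\B$ for $j\in[T]$, and the query is $q\in\B$. For a logit
scale $\beta>0$, put
\[
 z_j=\beta q^\top k_j,\qquad \alpha=\operatorname{softmax}(z),\qquad
 o=\sum_j\alpha_jv_j .
\]
The \emph{standard scale} is $\beta=\sqrt d$. It describes keys and queries of
norm at most $\sqrt d$ under the usual $1/\sqrt d$ normalization.

Before the query is known, an encoder maps $(j,k_j,v_j)$ to a record of $w=Wd$
bits. The map is arbitrary, but it does not see other tokens. This is how
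\ReadKV{} writes its cache once calibration is fixed. A reader then probes at
most $RdT$ one-bit cells, divided among the records in any way. A decoder forms
an estimate $\widehat o$ from the query and the returned bits. All parties may
use public and private coins independent of the input, and computation is free.
The rates $W$ and $R$ count a key coordinate and a value coordinate together.

We use the reader classes of \cite{readkv}. A \emph{query-oblivious} reader fixes
its addresses using only its coins. A \emph{query-independent branching} reader
may also use returned bits, but not $q$. A $\staged(J)$ reader issues at most $J$
batches, each chosen from $q$ and the bits returned by earlier batches. A
\emph{fully branching} reader has no limit on the number of batches. For a class
$\mathsf A$, let $R_{\mathsf A}$ be the least $R$ for which some protocol in the
class satisfies
\begin{equation}
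 \sup_{q,(k_j,v_j)_{j\le T}}\E\|o-\widehat o\|_2^2\le\eps .
 \label{eq:risk}
\end{equation}

Logarithms are natural. Write $\log^{(0)}x=x$ and
$\log^{(i+1)}x=\max\{1,\log(\log^{(i)}x)\}$, and let $\log^*x$ be the least $i$
with $\log^{(i)}x=1$. Define
\begin{equation}
 \rho=\frac{\log T}{\beta},\qquad N=d\rho^2,\qquad L=\log(WN),\qquad M=NL,\qquad
 b=\log\frac{1+\beta^2/d}{\eps}.
 \label{eq:params}
\end{equation}
An inner-product gap of $\rho$ changes a ratio of attention weights by a factor
$T$. The proofs show that one nat of evidence about such a gap costs about $d/M$
probes. The quantity $b$ is a precision at which every logit and value can be
stored accurately.

For a sufficiently large absolute constant $C_0$, call the parameters
\emph{admissible} if
\begin{equation}
\begin{gathered}
 16\log T\le d\le\sqrt T,\qquad T^{-1/10}\le\eps\le1/C_0,\qquad W\ge C_0b,\\
 \sqrt{\frac1d\log\frac{\log(Tw)}{\eps}}\;\le\;\rho\;\le\;\frac1{\log w}.
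\end{gathered}
 \label{eq:admissible}
\end{equation}
Up to logarithmic factors, the last condition says that $\rho$ lies between the
typical inner product $d^{-1/2}$ and the largest possible inner product.

\section{Multi-Stage Cache Design}
\label{sec:design}
The attention output is the mean of $v_j$ when $j$ is drawn from $\alpha$. Such a
draw is the maximizer of $z_j+\Gamma_j$, where the $\Gamma_j$ are independent
standard Gumbel variables. The perturbation also separates the logits. For every
vector $z$, the expected number of perturbed logits within $\frac15\log T$ of
their maximum is at most $T^{1/5}$. Estimates with error $\frac1{10}\log T$
therefore suffice to discard almost every token, even when attention is uniform.

\subsection{Token Representation}
Each record contains one base record and $J-1$ score sketches.

\medskip\noindent\textbf{Base Record.}
Let $\eta=\eps/(200\max\{\beta,\sqrt d\})$. The encoder rounds the coordinates of
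$k_j$ independently and without bias to neighboring points of $\eta\mathbb Z$,
obtaining $\widetilde k_j$. It rounds the coordinates of $v_j$ toward zero on the
same grid, obtaining $\widetilde v_j$.

\medskip\noindent\textbf{Score Sketch.}
A sketch has $m$ groups of $G$ cells. Each cell has independent public labels
$g\sim\mathcal N(0,I_d)$, $\omega\sim\mathrm{Unif}[0,1]$, and
$\phi\sim\mathrm{Unif}[0,2\pi]$. For a key $k$, the cell stores an independently
drawn sign with mean $\cos(\omega g^\top k+\phi)$.

Put $a=\sqrt{\log G}$. In group $i$, the reader selects the first cell for which
$y_i=g^\top q/\|q\|_2$ lies in $[a,2a]$, and fetches its sign $B_i$. With that
cell's labels $\omega_i,\phi_i$, it defines
\[
 F_i(u)=B_i\cos(\omega_iy_iu+\phi_i).
\]
If no cell qualifies, it sets $F_i=0$. The estimate of $q^\top k$ is
$\widehat s=\|q\|_2\widehat u$, where $\widehat u$ maximizes $\sum_iF_i$ over the
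grid specified in Lemma~\ref{lem:sketch}. If $q=0$, the estimate is zero.

Selecting large projections saves a factor of order $\log G$ in probes. The
periodic response makes this saving available in a single batch, without a pilot
estimate of the score.

\subsection{Staged Elimination Under a Read Budget}
Fix $2\le J\le1+\log^*M$. Set $n=\lceil8/\eps\rceil$, $G=\lceil e^{L/4}\rceil$,
and $\ell_t=\log^{(J-t)}M$ for $1\le t\le J$. Batch $t$ visits at most $T_t$
tokens, where
\[
 T_1=T,\qquad T_t=\frac{T}{2^t\ell_t}\quad(1<t<J),\qquad T_J=\frac{T}{Mb}.
\]
For $t<J$, define the quota $h_t=\lfloor T_{t+1}/n\rfloor$ and the failure level
$p_t=\eps h_t/(200\cdot2^tT)$. Sketch $t$ has the number of groups $m_t$ that
Lemma~\ref{lem:sketch} prescribes for accuracy $\rho/10$ and failure probability
$p_t$. Different sketches use independent coins.

\begin{algorithm}[!ht]
\caption{\Sieve{} encoder, $J$-stage reader, and decoder.}
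\label{alg:sieve}
\small
\noindent\emph{Encoder.} For each token, store its base record and sketches
$1,\ldots,J-1$.

\smallskip\noindent\emph{Reader.} Draw independent standard Gumbel variables
$\Gamma_{ij}$ for $i\in[n]$ and $j\in[T]$. Set $S_1=[T]$. For $t=1,\ldots,J-1$:
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt,topsep=1pt]
\item In one batch, probe sketch $t$ of every token in $S_t$, obtaining estimates
$\widehat s_j$.
\item For each $i\in[n]$, mark the $h_t$ tokens of $S_t$ with the largest
$\beta\widehat s_j+\Gamma_{ij}$, or all of $S_t$ if it has fewer tokens.
\item Let $S_{t+1}$ be the set of marked tokens.
\end{enumerate}
In batch $J$, fetch the base records of the tokens in $S_J$.

\smallskip\noindent\emph{Decoder.} Let $\widehat\jmath_i$ maximize
$\beta q^\top\widetilde k_j+\Gamma_{ij}$ over $j\in S_J$. Return
$\widehat o=\frac1n\sum_{i=1}^n\widetilde v_{\widehat\jmath_i}$.
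\end{algorithm}

\section{Performance Guarantees for Staged Reads}
\label{sec:guarantees}
We first compare all the access classes, and then examine the key-then-value
order. Appendices~\ref{app:upper} and~\ref{app:lower} contain the proofs.

\subsection{Read Complexity of Each Access Class}
We write $f\asymp g$ when $f/g$ lies between two positive absolute constants.

\begin{theorem}[Access Hierarchy for Attention]
\label{thm:main}
For all admissible parameters and every integer $J\ge2$,
\[
 R_{\staged(J)}\asymp\frac{\log(1/\eps)+\log^{(J-1)}M}{M},
 \qquad
 R_{\mathsf{branching}}\asymp\frac{\log(1/\eps)}{M}.
\]
If $\mathsf A$ is the query-oblivious, query-independent branching, or
$\staged(1)$ class, then
\[
 c\log(1/\eps)\le R_{\mathsf A}\le Cb
\]
for absolute constants $c,C>0$. In particular,
$R_{\mathsf A}\asymp\log(1/\eps)$ when $\beta\le\sqrt d$. All lower bounds remain
valid if, before probing, the reader receives for free a label of
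$\lfloor\rho^{-2}\rfloor$ bits from every token, computed from that token's key.
\end{theorem}

Thus $J\ge2$ batches match full branching, up to a constant factor, exactly when
$\log^{(J-1)}M=O(\log(1/\eps))$. Two batches do so when the error is polynomially
small in $M$. At fixed error, $\log^*M\pm O(1)$ batches are necessary and
sufficient. The free labels show that public hash codes or cluster identifiers of
that length do not alter these conclusions.

\begin{corollary}[Standard Logit Scale]
\label{cor:standard}
Fix $\eps\le1/C_0$ and $W\ge C_0\log(2/\eps)$. Let $T\to\infty$ with
$\beta=\sqrt d$ and $\log^3T\le d\le\sqrt T$. Then the minimax read rates are
those of Table~\ref{tab:rates}. For every fixed $J\ge1$,
\[
 R_{\staged(J)}/R_{\staged(J+1)}\longrightarrow\infty .
\]
\end{corollary}

Indeed, these parameters are admissible for large $T$, and
$M=\log^2T\cdot\log(W\log^2T)$. The key-then-value row follows from
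Theorem~\ref{thm:keyvalue} below and from reading all base records.

The gaps can be larger at other scales. Take $d=\lfloor\sqrt T\rfloor$ and
$\beta=\log^3T$, again with fixed $W$ and $\eps$. One, two, and three batches
need, respectively, $\Theta(\sqrt T)$, $\Theta(\log^4T)$, and
$\Theta(\log^3T\log\log T)$ bits per token.

The converse plants one token whose inner product with the query exceeds the
others by order $\rho$. The reader must eventually fetch at least $d$ bits of
that token in order to learn its value. Measure probes in units of $d/M$, so that
this requirement is $M$ units. An average ordinary token receives at most $MR$
units. After spending $u$ units on a token, the reader holds $O(1+u)$ nats of
evidence that it is the planted one. The next batch can then raise the spending
on it only to $MR\,e^{O(1+u)}$ units. Reaching $M$ within $J$ batches forces $MR$
to be at least of order $\log^{(J-1)}M$. The term $\log(1/\eps)$ comes from a
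second distribution, in which the planted key is independent of the query and
the other keys are negatively correlated with it.

\subsection{Key-Then-Value Obstruction}
Call a protocol \emph{key-then-value} if each record splits into a part computed
from $k_j$ and a part computed from $v_j$, and every probed key cell is requested
in the first batch. This includes \ReadKV{} with any transform, scalar code, and
allocation rule.

\begin{theorem}[Keys Must Be Revisited]
\label{thm:keyvalue}
For admissible parameters with $\beta=\sqrt d$, every key-then-value protocol
satisfying \eqref{eq:risk} has $R\ge c/\log W$, where $c>0$ is an absolute
constant.
\end{theorem}

When two tokens share nearly all the attention, their logits are needed to
constant accuracy. A key-then-value reader does not know in advance which tokens
these are, so it must pay for that accuracy on every token. \Sieve{} pays for it
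only on the survivors.

\section{Related Work}
The separate budgets and the reader classes are due to \cite{readkv}. The closest
theoretical work is \cite{minimax}. It determines the query-independent risk of a
single inner product. When $W/R\to\infty$ and $R\log(W/R)\to0$, it also
determines the query-dependent risk within a factor $\pi/2$, using a protocol
with two batches. The logarithmic benefit of extra storage, which appears here as
the factor $L$, is established there. Our results concern the attention output
over many tokens and its dependence on the number of batches.

SparQ \cite{sparq} and Fathom \cite{fathom} scan a cheap representation of the
keys and then fetch selected tokens. Energon \cite{energon} filters tokens in
several rounds of increasing precision. MagicPIG \cite{magicpig} estimates
attention by sampling, and attention coresets \cite{coresets} reduce what must be
stored. \Sieve{} has the scan-then-fetch structure of the first of these methods,
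with a randomized selection rule and a worst-case optimality guarantee.

Chen and Ghahramani \cite{chen} reduce discrete sampling to best-arm
identification through Gumbel perturbations. Related softmax algorithms appear in
\cite{mussmann,baharav}. The iterated-logarithm tradeoff between rounds and
samples, and the aggressive elimination schedule that attains it, were found for
best-arm identification by Agarwal et al.\ \cite{agarwal}. Change-of-measure
proofs of a $\log(1/\eps)$ cost are classical in that setting \cite{mannor}.
Those lower bounds assume independent samples from a prescribed distribution. In
our model, the protocol designs the stored bits and addresses them using the
query.

The sketch combines binary random Fourier features \cite{rahimi,raginsky} with
the selection of large Gaussian projections \cite{hs,minimax}. The information
bound in Lemma~\ref{lem:rectangle} is not new. Hadar et al.\ \cite{hlps},
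building on \cite{lcv}, prove it for communication protocols, and \cite{minimax}
proves a bound of this kind for bit-probe transcripts. We include a short proof
of the form we need. The coupling bound in Lemma~\ref{lem:gumbel} is also known
\cite{daliri}.

\section{Discussion}
At the standard scale and fixed storage rate, knowing the query improves a
one-batch reader by at most a constant factor. Using returned bits improves it by
an unbounded factor. Nearly all of this gain comes from the second batch,
provided that it revisits keys. Later batches give smaller gains, which are still
unbounded at fixed error.

The lower bounds rely on separate token records. If groups of $g$ tokens are
encoded together, repeating each token $g$ times gives a protocol in our model
with $T/g$ tokens and rates $gW$ and $gR$. Fixed group sizes therefore change
only the constants, provided the new parameters are admissible. Data-dependent
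indexes over the whole cache are not covered. We also do not treat logit scales
outside \eqref{eq:admissible}, or queries chosen with knowledge of the coins. The
constants are not optimized, and we make no claim about device latency at current
model sizes.

\appendix
\section*{Appendix Organization}
Appendix~\ref{app:upper} analyzes \Sieve{}. Appendix~\ref{app:lower} proves the
converses. The letters $c,C$, with or without subscripts, denote positive
absolute constants. The constant $C_0$ is chosen last, and the others do not
depend on it.

By \eqref{eq:admissible}, each of $T$, $N$, $L$, $1/\rho$, and $1/\eps$ exceeds
any prescribed constant once $C_0$ is large. We also have
$L=\log(w\rho^2)\le\log w\le\min\{1/\rho,e^N\}$ and
$1+\beta^2/d=1+(\log^2T)/N\le\log^2T$. It follows that
\begin{equation}
\begin{gathered}
 M\le\rho d,\qquad \log M\le2L,\qquad e^{-2N}\le\min\{\eps^2,1/M\},\\
 b\le\min\{M,\log T\},\qquad \log(1/\eps)\le\min\{W,N\}\le e^{L/2}.
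\end{gathered}
 \label{eq:facts}
\end{equation}

\section{Proofs of the Upper Bounds}
\label{app:upper}

\subsection{One-Batch Score Estimation}
\begin{lemma}[Score Sketch]
\label{lem:sketch}
There are constants $C_1$ and $c_1\le1$ with the following property. Let $G\ge3$,
$0<\delta\le(\log G)^{-1/2}$, and $0<p\le1/2$. Use the grid
$c_1\delta\mathbb Z\cap[-1,1]$ and
\[
 m=\left\lceil C_1\left(\frac{\log(1/p)}{\delta^2\log G}
   +\log\frac2\delta\right)\right\rceil
\]
groups. Then $\Pr(|\widehat s-q^\top k|>\delta)\le p$ for all $q,k\in\B$.
\end{lemma}

\begin{proof}
By scaling, assume $\|q\|_2=1$, and put $s=q^\top k$. Since $a\ge1$ and
$(a+1)^2/2\le a^2+1$, a cell qualifies with probability at least
$1/(e\sqrt{2\pi}\,G)$. Hence each group contains a qualifying cell with
probability at least an absolute constant.

For the selected cell, $g^\top k=sy_i+\sigma\xi$, where $0\le\sigma\le1$ and
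$\xi$ is a standard Gaussian independent of the selection. Averaging over the
stored sign, $\phi_i$, and $\xi$ gives
\[
 \E[F_i(u)\mid y_i,\omega_i]
 =\tfrac12e^{-\omega_i^2\sigma^2/2}\cos\bigl(\omega_iy_i(u-s)\bigr).
\]
For $x\ge0$, we have $1-\cos x\le x^2/2$ and
$\int_0^1(1-\cos\omega x)\,d\omega\ge c\min\{1,x\}^2$. Write $\Delta=|u-s|$ and
$\psi=\min\{1,a\Delta\}$. For a constant $c_2\le1$, we obtain
\[
 c_2\psi^2\le\E[F_i(s)-F_i(u)]\le a^2\Delta^2 .
\]

Set $c_1=\sqrt{c_2/2}$, and let $u_0$ be a grid point within $c_1\delta$ of $s$.
Consider a grid point $u$ with $\Delta>\delta$. Then $\psi\ge a\delta$, so
\[
 \E[F_i(u_0)-F_i(u)]\ge c_2\psi^2/2,\qquad
 |F_i(u_0)-F_i(u)|\le\min\{2,4a\Delta\}\le4\psi .
\]
The groups are independent. By Hoeffding's inequality,
$\sum_iF_i(u)\ge\sum_iF_i(u_0)$ has probability at most $e^{-cm\psi^2}$. The grid
has at most $C/\delta$ points, and for each integer $r\ge1$ at most $C$ of them
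have $r\delta<\Delta\le(r+1)\delta$. The failure probability is therefore at most
\[
 C\sum_{r\ge1}e^{-cma^2\delta^2r^2}+\frac C\delta e^{-cm}.
\]
We have $ma^2\delta^2\ge C_1\log(1/p)$ and $m\ge C_1\log(2/(\delta p))$. The
display is at most $p$ when $C_1$ is large.
\end{proof}

\subsection{Gumbel Perturbations and Rounding}
\begin{lemma}[Perturbed Logits]
\label{lem:gumbel}
Let $z,\widetilde z\in\mathbb R^T$ have softmax vectors
$\alpha,\widetilde\alpha$, and let $\Gamma$ have independent standard Gumbel
entries.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The maximizer of $z+\Gamma$ has law $\alpha$.
\item For $\Delta\ge0$, the expected number of entries of $z+\Gamma$ within
$\Delta$ of the maximum is at most $e^\Delta$.
\item The maximizers of $z+\Gamma$ and $\widetilde z+\Gamma$ differ with
probability at most $\|\alpha-\widetilde\alpha\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
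The variables $e^{-\Gamma_j}$ are independent unit exponentials. For real numbers
$x_l$, it follows that
\[
 \Pr(\Gamma_j\ge\Gamma_l+x_l\text{ for all }l\ne j)
 =\Bigl(1+\sum_{l\ne j}e^{x_l}\Bigr)^{-1}.
\]
Taking $x_l=z_l-z_j$ proves (a). Taking $x_l=z_l-z_j-\Delta$ gives
$e^\Delta\alpha_j/(e^\Delta\alpha_j+1-\alpha_j)\le e^\Delta\alpha_j$, and summing
over $j$ proves (b). Finally, both maximizers equal $j$ with probability
\[
 \Bigl(\sum_l\max\Bigl\{\frac{\alpha_l}{\alpha_j},
   \frac{\widetilde\alpha_l}{\widetilde\alpha_j}\Bigr\}\Bigr)^{-1}
 \ge\frac{\min\{\alpha_j,\widetilde\alpha_j\}}
         {\sum_l\max\{\alpha_l,\widetilde\alpha_l\}} .
\]
With $\gamma=\|\alpha-\widetilde\alpha\|_1/2$, the right sides sum to
$(1-\gamma)/(1+\gamma)\ge1-2\gamma$.
\end{proof}

\begin{lemma}[Base Record]
\label{lem:base}
A base record fits in $Cdb$ bits, and $\|v_j-\widetilde v_j\|_2\le\eps/200$. The
softmax vector $\widetilde\alpha$ of the logits
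$\widetilde z_j=\beta q^\top\widetilde k_j$ satisfies
$\E\|\alpha-\widetilde\alpha\|_1\le\eps/100$.
\end{lemma}

\begin{proof}
Each rounding error has norm at most $\eta\sqrt d\le\eps/200$, so both rounded
vectors have norm at most two. A volume comparison shows that $\eta\mathbb Z^d$
has at most $(C/(\eta\sqrt d))^d$ such points. This gives the size bound.

Put $\xi_j=\widetilde z_j-z_j$. Hoeffding's lemma gives
$\E e^{2\xi_j}\le e^{\beta^2\eta^2/2}$, and Jensen's inequality gives
$\E e^{\xi_j}\ge1$. Hence $\E(e^{\xi_j}-1)^2\le\beta^2\eta^2$. The vector
$\widetilde\alpha$ is the normalization of $(\alpha_je^{\xi_j})_j$, so
$\|\alpha-\widetilde\alpha\|_1\le2\sum_j\alpha_j|e^{\xi_j}-1|$. The expectation
of this sum is at most $2\beta\eta\le\eps/100$.
\end{proof}

\subsection{Analysis of the Reader}
The proof checks three things in turn: the read budget, the storage budget, and
the probability that a sampled token survives every batch.

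\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
A query-oblivious reader can fetch every base record and return
$\sum_j\widetilde\alpha_j\widetilde v_j$. Its error is at most
$\|\alpha-\widetilde\alpha\|_1+\eps/200$. Since
$\|\alpha-\widetilde\alpha\|_1\le2$, Lemma~\ref{lem:base} gives \eqref{eq:risk}
at rate $Cb$. This reader belongs to all three weaker classes.

For the other bounds, it suffices to analyze Algorithm~\ref{alg:sieve} with
$2\le J\le1+\log^*M$. The largest such $J$ gives the claims for all larger $J$
and for full branching. In this range, $2^J\le C\log M$. By \eqref{eq:facts}, we
have $T_{t+1}\ge\sqrt T/\log T$. Since $n\le9T^{1/10}$, it follows that
$h_t\ge T_{t+1}/(2n)\ge T^{1/3}$. Also $\log\ell_{t+1}\le\ell_t$ and
$\log(Mb)\le2\ell_{J-1}$, so
\[
 \log(1/p_t)\le C\bigl(\log(1/\eps)+t+\ell_t\bigr).
\]
We have $L/4\le\log G\le L$ and $1/(\rho^2L)=d/M\ge1/\rho$. Thus
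Lemma~\ref{lem:sketch} applies with $\delta=\rho/10$, and
\begin{equation}
 m_t\le C\frac dM\bigl(\log(1/\eps)+t+\ell_t\bigr).
 \label{eq:mt}
\end{equation}

\noindent\emph{Reads.} On every execution, $|S_t|\le T_t$. The number of probes
is at most
\[
 Tm_1+\sum_{1<t<J}\frac{Tm_t}{2^t\ell_t}+\frac{T}{Mb}\,Cdb
 \le C\frac{dT}{M}\bigl(\log(1/\eps)+\ell_1\bigr).
\]
Since $\ell_1=\log^{(J-1)}M$, this is the claimed rate.

\smallskip\noindent\emph{Storage.} The base record uses at most $w/2$ bits
because $W\ge C_0b$. We have $J\le CL$, $\ell_t\le2L$ for $t<J$, and
$d/M=we^{-L}/L$. By \eqref{eq:facts} and \eqref{eq:mt}, the sketches use
\[
 G\sum_{t<J}m_t\le Ce^{L/4}\cdot L\cdot\frac{we^{-L}}L\cdot e^{L/2}
 =Ce^{-L/4}w\le w/2
\]
bits.

\smallskip\noindent\emph{Error.} Fix $i\in[n]$, and let $j_i$ maximize
$z_j+\Gamma_{ij}$ over all tokens. Call $j\in S_t$ \emph{inaccurate} in batch $t$
if $|\beta\widehat s_j-z_j|>\frac1{10}\log T$. Sketch $t$ is independent of $S_t$
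and of all Gumbel variables. Conditional on these, each token of $S_t$ is
inaccurate with probability at most $p_t$.

Suppose that $j_i\in S_t$ is accurate but $j_i\notin S_{t+1}$. Then at least
$h_t$ tokens have an estimated perturbed logit as large as that of $j_i$. Each of
them is inaccurate or has its true perturbed logit within $\frac15\log T$ of the
maximum. Lemma~\ref{lem:gumbel}(b) and Markov's inequality give
\[
 \Pr(j_i\notin S_J)
 \le\sum_{t<J}\left(p_t+\frac{p_tT+T^{1/5}}{h_t}\right)
 \le\frac\eps{100}+JT^{-2/15}\le\frac{2\eps}{100}.
\]
By Lemmas~\ref{lem:gumbel}(c) and~\ref{lem:base}, the token $j_i$ also maximizes
$\widetilde z_j+\Gamma_{ij}$, except with probability $\eps/100$. Hence
$\Pr(\widehat\jmath_i\ne j_i)\le3\eps/100$.

The vectors $v_{j_1},\ldots,v_{j_n}$ are independent and have mean $o$. The
triangle inequality in $L^2$ now gives
\[
 \bigl(\E\|o-\widehat o\|_2^2\bigr)^{1/2}
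 \le\frac1{\sqrt n}+2\sqrt{\frac{3\eps}{100}}+\frac\eps{200}\le\sqrt\eps .
 \qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:lower}
We first bound the evidence that a few probes can give about one key. We then
bound the number of probes needed to learn one value. The converses combine these
two bounds. Throughout, $Q_j$ is the number of distinct cells probed in record
$j$, so that $\sum_jQ_j\le RdT$. We write $D$ for Kullback--Leibler divergence.

\subsection{Evidence Obtained from One Record}
Let $P^\tau$ be the law of $(X,Y)\in\{\pm1\}^d\times\{\pm1\}^d$ under which the
pairs $(X_i,Y_i)$ are independent with probabilities $(1+\tau xy)/4$.

\begin{lemma}[Rectangle Information Bound; cf.\ \cite{hlps,minimax}]
\label{lem:rectangle}
Let $|\tau|\le1/2$. Suppose that every fiber of the function $\Pi=\Pi(X,Y)$ is a
product set. Then
\[
 D(P^\tau_{\Pi Y}\,\|\,P^0_{\Pi Y})\le C_2\tau^2H(\Pi),
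\]
where the entropy is taken under $P^\tau$ and $C_2\ge1$ is absolute.
\end{lemma}

\begin{proof}
All information quantities refer to $P^\tau$. Under $P^0$, the law of $X$ given
$(\Pi,Y)$ depends only on $\Pi$. The chain rule therefore gives
\[
 I(X;Y)=D(P^\tau\|P^0)
 =D(P^\tau_{\Pi Y}\|P^0_{\Pi Y})+\E D(P^\tau_{X|\Pi Y}\|P^0_{X|\Pi})
 \ge D(P^\tau_{\Pi Y}\|P^0_{\Pi Y})+I(X;Y\mid\Pi).
\]
Put $V_i=(\Pi,X_{<i},Y_{>i})$. Since
$I(X;Y\mid\Pi)=\sum_iI(X_i;Y\mid\Pi,X_{<i})\ge\sum_iI(X_i;Y_i\mid V_i)$,
\begin{equation}
 D(P^\tau_{\Pi Y}\|P^0_{\Pi Y})
 \le\sum_i\bigl[I(X_i;Y_i)-I(X_i;Y_i\mid V_i)\bigr].
 \label{eq:tensor}
\end{equation}

Given $(X_{\le i},Y_{\ge i})$, the strings $X_{>i}$ and $Y_{<i}$ are independent,
and their laws do not depend on $(X_i,Y_i)$. Because the fibers are product sets,
the law of $(X_i,Y_i)$ given $V_i$ is proportional to
\[
 (1+ax)(1+a'y)(1+\tau xy)
\]
for some $a,a'\in[-1,1]$ determined by $V_i$. Let $F(\tau,a,a')$ be the mutual
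information of this law. We claim that
\begin{equation}
 F(\tau,0,0)-F(\tau,a,a')\le C\tau^2(a^2+a'^2).
 \label{eq:single}
\end{equation}
On $(-1,1)^3$, the function $F$ is smooth and nonnegative, and it vanishes at
$\tau=0$. Hence $F/\tau^2$ extends to a smooth function. This function is
invariant under $(a,a')\mapsto(-a,-a')$, so its gradient in $(a,a')$ vanishes at
$(0,0)$. Taylor's theorem proves \eqref{eq:single} on $[-1/2,1/2]^3$. If
$\max\{|a|,|a'|\}>1/2$, the claim follows from $F(\tau,0,0)\le\tau^2$.

Next,
\[
 \bigl|\E[X_i\mid V_i,Y_i]-\E[X_i\mid Y_i]\bigr|
 =\frac{|a|(1-\tau^2)}{1+a\tau Y_i}\ge\frac{|a|}2 .
\]
Pinsker's inequality gives $\E a^2\le8I(X_i;V_i\mid Y_i)$. Given $Y_i$, the bit
$X_i$ is independent of all other coordinates, so
$I(X_i;V_i\mid Y_i)\le I(X_i;\Pi\mid X_{<i},Y)$. The right sides sum to
$I(X;\Pi\mid Y)\le H(\Pi)$. Symmetrically,
$\E a'^2\le8I(Y_i;\Pi\mid Y_{>i},X)$, and these information terms also sum to at
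most $H(\Pi)$. Substituting into \eqref{eq:single} and \eqref{eq:tensor} proves
the lemma.
\end{proof}

Fix a token $j$, and consider inputs of the following form. The key is
$k_j=X/\sqrt d$ and the query is $q=Y/\sqrt d$, with $(X,Y)\sim P^\tau$. A random
variable $\Xi$, independent of $(X,Y)$ and with a law that does not depend on
$\tau$, contains all values and all protocol coins. Every other key is a fixed
function of $(Y,\Xi)$. We also write $P^\tau$ for the law of this whole
experiment.

For $m\ge0$, halt the protocol just before it would see more than $m$ distinct
cells of record $j$. Here a batch is announced first and then answered one cell
at a time. An event is \emph{$m$-visible} if it is determined by $(Y,\Xi)$ and
the halted run.

\begin{lemma}[Change of Measure]
\label{lem:change}
Let $|\tau|\le1/2$ and $0<\theta\le1$, and suppose each free label has $f$ bits.
The divergence of $P^\tau$ from $P^0$, restricted to the $m$-visible events, is at
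most
\begin{equation}
 C_2\tau^2\bigl(f+m\log(1/\theta)+2\theta w\bigr).
 \label{eq:kl}
\end{equation}
In particular, there is an absolute $K\ge1$ such that, if $|\tau|=6\rho$ and
$f\le\rho^{-2}$, every $m$-visible event $\mathcal E$ satisfies
\begin{equation}
 P^\tau(\mathcal E)\log\frac1{P^0(\mathcal E)}\le K\left(1+\frac{Mm}d\right).
 \label{eq:change}
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\Xi$. Record $j$ and its label are now functions of $X$, while all
other records and labels are functions of $Y$. Let $\Pi$ consist of the label of
token $j$ and the \emph{unordered} set of address--bit pairs seen in record $j$
during the halted run. The run can be replayed from $(Y,\Pi)$.

A given value of $\Pi$ occurs exactly when two conditions hold. First, the label
and record computed from $X$ agree with it. Second, the reader holding $Y$, when
answered according to it, sees exactly the listed cells of record $j$. The first
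condition involves only $X$ and the second only $Y$, so each fiber is a product
set. The number of possible values is at most
\[
 2^f\sum_{i\le m}2^i\binom wi\le2^f\theta^{-m}(1+2\theta)^w .
\]
Lemma~\ref{lem:rectangle} and averaging over $\Xi$ prove \eqref{eq:kl}.

Now choose $\theta=e^{-L}=1/(w\rho^2)$. Since $\rho^2L=M/d$, the divergence is at
most $36C_2(3+Mm/d)$. By data processing, the left side of \eqref{eq:change} is
at most this divergence plus $\log2$.
\end{proof}

\subsection{Probes Needed to Learn One Value}
\begin{lemma}[Value Cost]
\label{lem:value}
Let $v_j$ be uniform on $\B$ and independent of the rest of the input. If
$\E\|\widehat o-v_j\|_2^2\le4\eps$ and $\Pr(Q_j\le m)\ge3/4$, then
$m\ge\frac d2\log(1/\eps)$.
\end{lemma}

\begin{proof}
With probability at least $1/2$, both $Q_j\le m$ and
$\|\widehat o-v_j\|_2\le4\sqrt\eps$ hold. Condition on the coins and on all inputs
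other than $v_j$, which also fixes the free labels. The protocol is then a binary
decision tree on record $j$. It has at most $2^m$ leaves of depth at most $m$.
The output at any one leaf is within $4\sqrt\eps$ of at most a $(4\sqrt\eps)^d$
fraction of $\B$. Thus $2^m(4\sqrt\eps)^d\ge1/2$. This implies the claim because
$\eps\le1/C_0$.
\end{proof}

\subsection{Planted-Token Distributions}
Let $Y$ be uniform on $\{\pm1\}^d$, and set $q=Y/\sqrt d$. An \emph{$s$-key} has
coordinates $Y_iE_i/\sqrt d$, where the $E_i$ are independent signs of mean $s$,
drawn independently of everything else. Its inner product with $q$ is
$\overline E=\frac1d\sum_iE_i$. A \emph{capped $s$-key} is obtained by
conditioning on $\overline E\le s+2\rho$. By Hoeffding's inequality, each of the
events $\overline E>s+2\rho$ and $\overline E<s-2\rho$ has probability at most
$e^{-2N}$.

Fix $s\in\{-6\rho,0\}$ and a distribution from which the values are drawn
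independently. Define three input laws.
\begin{itemize}[itemsep=0pt]
\item Under $\mu$, every key is a capped $s$-key.
\item Under $\mu_j$, key $j$ is replaced by an uncapped $s$-key.
\item Under $\nu_j$, key $j$ is replaced by an uncapped $(s+6\rho)$-key.
\end{itemize}
By \eqref{eq:facts}, the total variation distance between the first two satisfies
\begin{equation}
 \operatorname{TV}(\mu,\mu_j)\le e^{-2N}\le\min\{\eps^2,1/M\}.
 \label{eq:tv}
\end{equation}
Under $\nu_j$, except with probability $\eps^2$, the logit $z_j$ exceeds every
other logit by at least $2\beta\rho=2\log T$. In that case $1-\alpha_j\le1/T$.
Hence $\E_{\nu_j}\|o-v_j\|_2^2\le4/T^2+4\eps^2\le\eps$, and \eqref{eq:risk} gives
\begin{equation}
 \E_{\nu_j}\|\widehat o-v_j\|_2^2\le4\eps .
 \label{eq:planted}
\end{equation}

Lemma~\ref{lem:change} applies when $\Xi$ includes the sign strings $E$ of the
other keys. Capping preserves their independence from $Y$. For $s=0$, we have
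$(\nu_j,\mu_j)=(P^{6\rho},P^0)$. For $s=-6\rho$, we have
$(\mu_j,\nu_j)=(P^{-6\rho},P^0)$. The two choices of $s$ thus control the
divergence in opposite directions.

\subsection{Converses for the Access Classes}
The proof treats full branching first, then $J\ge2$ batches, one batch, and
query-independent access.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Fix a protocol that satisfies \eqref{eq:risk} at rate $R$, and put $A=MR$.

\smallskip\noindent\emph{Full branching.}
Take $s=-6\rho$ and $v_l=\sigma_le_1$, with independent uniform signs $\sigma_l$.
Let $\widehat\sigma\in\{\pm1\}$ be the sign of $\widehat o_1$, with ties resolved
to $+1$. Define the $10Rd$-visible event
\[
 \mathcal E_j=\{\widehat\sigma\ne\sigma_j,\ Q_j\le10Rd\}.
\]
The fraction of tokens with $\sigma_j\ne\widehat\sigma$ is at least
$\frac12-|\sum_l\sigma_l|/(2T)$. At most a tenth of the tokens have $Q_j>10Rd$.
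Some $j$ therefore has $\mu(\mathcal E_j)\ge\frac25-\frac1{2\sqrt T}$, and
\eqref{eq:tv} gives $\mu_j(\mathcal E_j)\ge1/3$. On $\mathcal E_j$ we have
$\|\widehat o-v_j\|_2\ge1$, so $\nu_j(\mathcal E_j)\le4\eps$ by
\eqref{eq:planted}. Inequality~\eqref{eq:change} yields
$\frac13\log\frac1{4\eps}\le K(1+10A)$. For large $C_0$, it follows that
\begin{equation}
 A\ge\max\{1,\,c\log(1/\eps)\}.
 \label{eq:branching}
\end{equation}
This bound holds for every reader class.

\smallskip\noindent\emph{At most $J$ batches, $J\ge2$.}
Take $s=0$ and values uniform on $\B$. Choose $j$ with $\E_\mu Q_j\le Rd$. Let
$U_t$ be $M/d$ times the number of distinct cells of record $j$ requested in the
first $t$ batches, so that $U_0=0$. For $0<u\le M$, Markov's inequality,
\eqref{eq:tv}, and $A\ge1$ give
\begin{equation}
 \mu_j(U_t>u)\le\frac Au+\frac1M\le\frac{2A}u .
 \label{eq:markov}
\end{equation}
Define an increasing sequence by
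\[
 u_0=0,\qquad u_{t+1}=2A\exp\bigl(2^{t+3}K(1+u_t)\bigr).
\]

We claim that $u_J>M$. Suppose instead that $u_J\le M$. Batch $t+1$ is chosen
from the results of the first $t$ batches. Hence the event
$\{U_t\le u_t,\ U_{t+1}>u_{t+1}\}$ is $(u_td/M)$-visible. By \eqref{eq:markov},
its $\mu_j$-probability is at most $\exp(-2^{t+3}K(1+u_t))$. By
\eqref{eq:change}, its $\nu_j$-probability is at most $2^{-t-3}$. Summing over
$0\le t<J$ gives
\[
 \nu_j(Q_j\le d)\ge\nu_j(U_J\le u_J)\ge3/4 .
\]
This contradicts \eqref{eq:planted} and Lemma~\ref{lem:value}, and proves the
claim.

For $t\ge1$, put $x_t=2^{t+6}Ku_t$. Since $u_t\ge2A\ge1$, we have $x_t\ge128$ and
\[
 x_{t+1}\le2x_te^{x_t/4}\le e^{x_t}.
\]
Starting from $M<x_J$ and taking $J-1$ logarithms gives
$\log^{(J-1)}M\le x_1=2^8Ke^{8K}A$. Together with \eqref{eq:branching}, this
proves the staged lower bound with a constant independent of $J$.

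\smallskip\noindent\emph{One batch.}
Use the same laws and choose $j$ in the same way. The event $\{Q_j>e^{8K}Rd\}$ is
now $0$-visible. Its $\mu_j$-probability is at most $e^{-8K}+\eps^2\le e^{-4K}$.
By \eqref{eq:change}, its $\nu_j$-probability is at most $1/4$.
Lemma~\ref{lem:value} gives $e^{8K}R\ge\frac12\log(1/\eps)$.

\smallskip\noindent\emph{Query-independent access.}
Two independent uniform points of $\{\pm1\}^d/\sqrt d$ have inner product above
$1/2$ with probability at most $e^{-d/8}\le T^{-2}$. We can therefore fix $T$
unit keys with pairwise inner products at most $1/2$. Draw the values
independently and uniformly from $\B$. The law of $(Q_1,\ldots,Q_T)$ does not
depend on the query. Choose $j$ with $\E Q_j\le Rd$, and then set $q=k_j$. The
logit of token $j$ exceeds all others by at least $\beta/2\ge2\log T$. As in
\eqref{eq:planted}, we obtain $\E\|\widehat o-v_j\|_2^2\le4\eps$.
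Lemma~\ref{lem:value} with $m=4Rd$ gives $R\ge\frac18\log(1/\eps)$. This also
covers query-oblivious readers.
\end{proof}

\subsection{Key-Then-Value Readers}
\begin{proof}[Proof of Theorem~\ref{thm:keyvalue}]
Let $q=Y/\sqrt d$ with $Y$ uniform on $\{\pm1\}^d$. The number $Q'_j$ of key
cells probed in token $j$ depends only on the query and the coins. Choose $j$
with $\E Q'_j\le Rd$, and set $\tau=10/\sqrt d\le1/2$.

Give token $j$ the value $e_1$ and the key $X/\sqrt d$, where $(X,Y)$ has law
$P^0$ or $P^\tau$. Give one other token the key $5q/\beta$ and the value $-e_1$.
Give all remaining tokens the key $-q$ and the value zero. Then
\[
 o_1=\frac{e^{z_j}-e^5}{e^{z_j}+e^5+(T-2)e^{-\beta}},
 \qquad (T-2)e^{-\beta}\le1 .
\]
The logit $z_j$ has variance at most one. Its mean is zero under $P^0$ and ten
under $P^\tau$. By Chebyshev's inequality, with probability at least $15/16$, we
have $z_j\le4$ under $P^0$ and $z_j\ge6$ under $P^\tau$. These imply $o_1\le-0.4$
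and $o_1\ge0.4$, respectively. By \eqref{eq:risk}, the event
$|\widehat o_1-o_1|\ge0.4$ has probability at most $7\eps$. Consequently,
\[
 \mathcal E=\{\widehat o_1>0,\ Q'_j\le16Rd\}
 \quad\text{satisfies}\quad
 P^\tau(\mathcal E)\ge3/4,\qquad P^0(\mathcal E)\le1/4 .
\]

The value part of record $j$ is a function of $\Xi$. The proof of \eqref{eq:kl}
therefore applies when only key cells are counted, with $f=0$ and $m=16Rd$.
Pinsker's inequality gives
\[
 \frac12\le100C_2\bigl(16R\log(1/\theta)+2\theta W\bigr).
\]
Choosing $\theta=1/(800C_2W)$ yields
$R\ge1/\bigl(6400C_2\log(800C_2W)\bigr)\ge c/\log W$.
\end{proof}
\end{document}
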